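# DISTRIBUTION-FREE POINTWISE CONSISTENCY OF KERNEL REGRESSION WITH A DATA-DRIVEN BANDWIDTH

Claude

*Autonomous unpublished manuscript*

The estimate $\sum_{i=1}^n Y_iK((x-X_i)/h)/\sum_{j=1}^n K((x-X_j)/h)$ is studied when $h$ is an arbitrary function of the i.i.d. sample and of $x\in R^d$. The kernel belongs to the class of Greblicki, Krzyżak and Pawlak and is nonincreasing along rays. If $h\to0$ and $nh^d\to\infty$ in probability, and $E|Y|\log\log(e^e+|Y|)<\infty$, the estimate tends to $E\{Y\mid X=x\}$ in probability at $\mu$-almost every $x$, whatever the distribution $\mu$ of $X$. The iterated logarithm cannot be replaced by a factor of smaller order, so $E|Y|<\infty$ is not enough. For a bandwidth selected from a slowly growing finite list we find the sharp intermediate moment conditions. A one-element list gives the weak consistency theorem of those authors. We also give moment conditions for almost sure and complete convergence, uniformly over nonrandom intervals of bandwidths. These are sharp for integrable kernels.

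*AMS subject classifications.* Primary 62G08; secondary 62G20, 60F15.

*Key words and phrases.* Kernel regression, data-driven bandwidth, universal consistency, maximal function.

## 1. Introduction.

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$ in $R^d\times R$ with $E|Y|<\infty$. The distribution $\mu$ of $X$ is arbitrary. The regression $m(x)=E\{Y\mid X=x\}$ is estimated by

$$m_n(x,h)=\sum_{i=1}^nY_iK((x-X_i)/h)\Big/\sum_{j=1}^nK((x-X_j)/h),$$

with the convention $0/0=0$. We always assume that the Borel kernel $K$ satisfies

$$c_1H(\|z\|)\le K(z)\le c_2H(\|z\|),\tag{1}$$

where $c_1,c_2>0$, the norm is $l_2$ or $l_\infty$, and $H\ge0$ is nonincreasing with

$$H(0)=1,\qquad H(r)>0\ \text{ for some } r>0,\qquad t^dH(t)\to0\ \text{ as } t\to\infty.\tag{2}$$

Greblicki, Krzyżak and Pawlak [10], extending work of Devroye [3], proved that $m_n(x,h_n)\to m(x)$ in probability for $\mu$-almost every $x$ if $h_n$ is nonrandom, $h_n\to0$ and $nh_n^d\to\infty$. For bounded $Y$ and $nh_n^d/\log n\to\infty$ they obtained complete convergence. Almost sure versions for unbounded $Y$, again with nonrandom bandwidths, are due to Zhao and Fang [17], Stute [15], and Kozek, Leslie and Schuster [12].

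In practice the bandwidth is computed from the sample. For density estimates, Devroye and Penrod [5] showed that, with suitable kernels, the two conditions on $h_n$ need only hold in probability. For regression, Einmahl and Mason [7] and Dony and Einmahl [6] obtained rates which are uniform in $h$. They assume a density for $X$ and locally bounded conditional moments of order greater than two. The results of Kohler, Krzyżak and Walk [11] hold for all $\mu$, but concern the integrated error and particular selection rules.

Here we determine the moments which are needed for distribution-free pointwise consistency under an arbitrary selection rule. Let $\mathcal H_n\subset[a_n,b_n]$ be nonempty nonrandom Borel sets of bandwidths, where

$$b_n\to0,\qquad k_n:=na_n^d\to\infty.\tag{3}$$

The largest error of a rule choosing from $\mathcal H_n$ is

$$\Delta_n(x)=\sup_{h\in\mathcal H_n}|m_n(x,h)-m(x)|.$$

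All measures are completed, so that such suprema are measurable. When the size of $\mathcal H_n$ is unrestricted, we assume that

$$K(tz)\ \text{ is nonincreasing in } t>0\ \text{ for every } z.\tag{4}$$

This holds, for instance, if $K(z)=H(\|z\|)$.

A nondecreasing function $L:[0,\infty)\to[1,\infty)$ will be called a *gauge* if

$$L(y^2)=O(L(y))\quad\text{and}\quad L(y)=O(\log\log y)\quad\text{as } y\to\infty.\tag{5}$$

The extreme examples are $L\equiv1$ and $L_0(y)=\log\log(e^e+y)$.

We show that $\Delta_n(x)\to0$ in probability for almost every $x$ if $E|Y|L(|Y|)<\infty$ and the number of candidates satisfies

$$\log|\mathcal H_n|=O(L(k_n)).\tag{6}$$

For $L\equiv1$ and $|\mathcal H_n|=1$ this is Theorem 1 of [10]. For $L=L_0$ and kernels satisfying (4), condition (6) can be dropped altogether. For no unbounded gauge can the factor $L$ be reduced in order. If $K$ is integrable, this is so even for uniform $X$ and constant $m$. Under (4) we also obtain moment conditions for almost sure and complete convergence, and prove them sharp for integrable kernels.

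## 2. Preliminaries and lemmas.

The difficulty is that a rule may pick a bandwidth at which one large response dominates the estimate. We control this possibility by maximal functions, one for each dyadic range of $|Y|$.

Let $S(x,t)$ be the closed ball with center $x$ and radius $t\ge0$. Only points $x$ in the support of $\mu$ are considered. Besicovitch's covering theorem gives a constant $\gamma=\gamma(d)$ such that, for every finite Borel measure $\nu$ and every $\lambda>0$,

$$\mu\Big\{x:\ \sup_{t>0}\frac{\nu(S(x,t))}{\mu(S(x,t))}>\lambda\Big\}\le\frac{\gamma\,\nu(R^d)}{\lambda};\tag{7}$$

see [13, Theorem 2.19] and [16, Chapter 10]. When $d\nu=f\,d\mu$ with $f\ge0$, the supremum is denoted by $f^*(x)$. If $w(z)\ge0$ is a nonincreasing function of $\|z-x\|$, its nonempty level sets are monotone limits of balls centered at $x$. Integration over the levels gives

$$\int wf\,d\mu\le f^*(x)\int w\,d\mu.\tag{8}$$

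For $u\ge0$ let

$$\Gamma_u(x)=\{z:\ \mu(S(x,\|z-x\|))\le u\}.$$

This set is an increasing union of balls of measure at most $u$, so $\mu(\Gamma_u(x))\le u$. Taking for $\nu$ in (7) the unit mass at $z$, we obtain a bound familiar from nearest neighbor theory (see [4]):

$$\mu\{x:\ z\in\Gamma_u(x)\}\le\gamma u.\tag{9}$$

For fixed $x$ write

$$K_h(z)=K((x-z)/h),\qquad H_h(z)=H(\|x-z\|/h),$$

$$p(h)=EK_h(X),\qquad q(h)=EH_h(X),\qquad A(h)=E\{YK_h(X)\}/p(h).$$

If $Z$ is a Borel function of $Y$, let $Z_i$ be the same function of $Y_i$, and put

$$B_n(Z,h)=\frac1{np(h)}\sum_{i=1}^n\big(Z_iK_h(X_i)-E\{ZK_h(X)\}\big),\qquad R_n(Z,h)=\frac1{nq(h)}\sum_{i=1}^nZ_iH_h(X_i).$$

As in [10], we use the identity

$$m_n(x,h)=\frac{A(h)+B_n(Y,h)}{1+B_n(1,h)}\tag{10}$$

and truncate $Y$. For an integer $N\ge0$ let $Z^{(N)}=|Y|I\{|Y|>2^N\}$ and $g_N(z)=E\{Z^{(N)}\mid X=z\}$. By (1) and (8),

$$|B_n(Y,h)|\le|B_n(YI\{|Y|\le2^N\},h)|+\frac{c_2}{c_1}\big(R_n(Z^{(N)},h)+g_N^*(x)\big).\tag{11}$$

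**LEMMA 1.** *For $\mu$-almost every $x$:*

(i) *$A(h)\to m(x)$ as $h\to0$;*

(ii) *there is $c(x)>0$ such that $q(h)\ge c(x)h^d$ for $0<h\le1$;*

(iii) *$g_N^*(x)\to0$ as $N\to\infty$.*

PROOF. Part (i) is Lemma 1 of [10] with $f=m$. By a result of Devroye [3], quoted as Lemma 2 in [10], $h^d/\mu(S(x,h))$ has a finite limit as $h\to0$ for almost every $x$. Since $q(h)\ge H(r)\mu(S(x,rh))$, this gives (ii). Finally, $g_N^*$ is nonincreasing in $N$, and it tends to zero in measure by (7). ∎

Points with these three properties will be called *regular*. The next lemma deals with bounded responses by a standard bracketing argument.

**LEMMA 2.** *Let $Z$ be bounded and $\varepsilon>0$. There are $C,\alpha>0$ such that, for all $n$ and $h$,*

$$P\{|B_n(Z,h)|>\varepsilon\}\le Ce^{-\alpha np(h)}.$$

*If (4) holds, then also, for all $n$ and all $k\ge1$,*

$$P\{|B_{n'}(Z,h)|>\varepsilon\ \text{ for some } n'\in[n,2n]\text{ and some } h \text{ with } np(h)\ge k\}\le Ce^{-\alpha k}.$$

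PROOF. By splitting and scaling $Z$ we may assume $0\le Z\le1$. Since $0\le ZK_h(X)\le c_2$ and $E(ZK_h(X))^2\le c_2p(h)$, the first bound is Bernstein's inequality.

Under (4), $K_h$ is nondecreasing in $h$. Let $\theta=1+\varepsilon/4$ and

$$I_l=\{h:\ \theta^lk\le np(h)<\theta^{l+1}k\},\qquad l\ge0.$$

For nonempty $I_l$ let $K^-$ and $K^+$ be the infimum and the supremum of $K_h$ over $I_l$. Both are monotone limits of sequences of such kernels, so $\theta^lk\le nEK^\pm(X)\le\theta^{l+1}k$. For $n'\le2n$ this gives

$$n'E\{Z(K^+(X)-K^-(X))\}\le\varepsilon\theta^lk/2.$$

Hence, if $|B_{n'}(Z,h)|>\varepsilon$ for some $h\in I_l$ and $n'\in[n,2n]$, then for one of the two signs

$$\max_{n'\le2n}\Big|\sum_{i=1}^{n'}\big(Z_iK^\pm(X_i)-E\{ZK^\pm(X)\}\big)\Big|>\varepsilon\theta^lk/2.$$

The summands are bounded by $c_2$, and their variances add up to at most $2c_2\theta^{l+1}k$. By the maximal form of Bernstein's inequality, the probability of this event is at most $4\exp(-\alpha\theta^lk)$, where $\alpha$ depends only on $\varepsilon$ and $c_2$. Summation over $l$ gives the second bound. ∎

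We turn to large responses. Given $Z\ge0$ and $\varepsilon>0$, define

$$W_n(u)=\sum_{i=1}^nZ_iI\{X_i\in\Gamma_u(x)\},\qquad F_{n,l}=\{W_n(2^l/n)>2\varepsilon2^l\},\quad l\in\mathbb Z.$$

**LEMMA 3.** *Let $k\ge0$. If none of the events $F_{n,l}$ with $2^l\ge k$ occurs, then*

$$\sum_{i=1}^nZ_iH_h(X_i)\le4\varepsilon(nq(h)+k)\qquad\text{for all } h>0.$$

PROOF. We have $W_n(u)\le2\varepsilon2^l$ whenever $2^l\ge nu+k$. Hence $W_n(u)\le4\varepsilon(nu+k)$ for every $u\ge0$. The set $\{H_h>t\}$ is contained in $\Gamma_{u(t)}(x)$, where $u(t)=\mu\{H_h>t\}$. The sum is therefore at most $\int_0^1W_n(u(t))\,dt$, and $\int_0^1u(t)\,dt=q(h)$. ∎

For $j\ge1$ and for a set $J$ of positive integers, put

$$f_j(z)=2^jP\{2^{j-1}<|Y|\le2^j\mid X=z\},\qquad Z^{(J)}=\sum_{j\in J}|Y|\,I\{2^{j-1}<|Y|\le2^j\}.$$

**LEMMA 4.** *Let $0<\varepsilon\le1$, $g_N^*(x)\le\varepsilon$ and $J\subset\{N+1,N+2,\dots\}$. Then, for every $n$,*

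$$P\Big\{\sup_{h>0}R_n(Z^{(J)},h)>4\varepsilon\Big\}\le3\varepsilon^{-2}\sum_{j\in J}f_j^*(x).\tag{12}$$

*For every $n$ and $h$ there are numbers $\pi_j$ with $0\le\pi_j\le2^j/(nq(h))$ and $\sum_j\pi_j\le4$ such that*

$$P\{R_n(Z^{(J)},h)>2\varepsilon\}\le\varepsilon^{-2}\sum_{j\in J}\pi_jf_j^*(x).\tag{13}$$

PROOF. If $\xi_i\ge0$ are independent and $\sum E\xi_i\le\varepsilon\le1$, then

$$P\Big\{\sum\xi_i>2\varepsilon\Big\}\le\varepsilon^{-2}\sum E\min(1,\xi_i^2).\tag{14}$$

To see this, bound the probability that some $\xi_i$ exceeds 1 by $\sum P\{\xi_i>1\}$, and apply Chebyshev's inequality to $\sum\xi_iI\{\xi_i\le1\}$. In both applications below, $\sum E\xi_i\le g_N^*(x)\le\varepsilon$ by (8).

First take $Z=Z^{(J)}$ and $\xi_i=2^{-l}Z_iI\{X_i\in\Gamma\}$, where $\Gamma=\Gamma_{2^l/n}(x)$. By (14) and (8),

$$\varepsilon^2P(F_{n,l})\le n\sum_{j\in J}\min(1,4^{j-l})\,2^{-j}\int_\Gamma f_j\,d\mu\le\sum_{j\in J}2^{-|j-l|}f_j^*(x).$$

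Summing over $l\in\mathbb Z$ and using Lemma 3 with $k=0$, we get (12).

Next take $\xi_i=Z_iH_h(X_i)/a$, where $a=nq(h)$. Now (14) and (8) give (13) with

$$\pi_j=n2^{-j}E\min\big(1,\,4^jH_h^2(X)/a^2\big).$$

Since $H_h^2\le H_h$, we have $\pi_j\le2^j/a$. Since $\sum_j2^{-j}\min(1,4^jv^2)\le4v$ for $v\ge0$, we have $\sum_j\pi_j\le4$. ∎

The last lemma is a form of the device of Stein and Weiss [14] for adding weak type estimates.

**LEMMA 5.** *Let $0<\tau_j\le1$ and $\sum_j\log(e/\tau_j)\int f_j\,d\mu<\infty$. Then, for $\mu$-almost every $x$,*

$$\sum_jf_j^*(x)\,I\{f_j^*(x)>\tau_j\}<\infty.$$

PROOF. By (7),

$$\int\min(1,f_j^*)\,I\{f_j^*>\tau_j\}\,d\mu=\int_0^1\mu\{f_j^*>\max(t,\tau_j)\}\,dt\le\gamma\log(e/\tau_j)\int f_j\,d\mu.$$

So the series with terms truncated at 1 converges almost everywhere. Where it converges, only finitely many terms are affected by the truncation, and these are finite because $f_j^*\le2^j$. ∎

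## 3. Consistency.

Our main result concerns convergence in probability.

**THEOREM 1.** *Let (1), (2) and (3) hold. Assume one of the following:*

(a) *$E|Y|\log\log(e^e+|Y|)<\infty$, and either (4) holds or $\log|\mathcal H_n|=o(k_n)$;*

(b) *$E|Y|L(|Y|)<\infty$ for a gauge $L$ satisfying (6).*

*Then $\Delta_n(x)\to0$ in probability for $\mu$-almost every $x$. In case (a) the exceptional set does not depend on $\mathcal H_n$, $a_n$ or $b_n$.*

PROOF. Let $x$ be regular. For large $n$ and all $h\in\mathcal H_n$,

$$nq(h)\ge c(x)k_n,\qquad np(h)\ge c_1c(x)k_n.\tag{15}$$

In case (b), conditions (5) and (6) give $|\mathcal H_n|\le(\log k_n)^{O(1)}$. Thus in every case either (4) holds or $\log|\mathcal H_n|=o(k_n)$. By Lemma 2, $\sup_{\mathcal H_n}|B_n(Z,h)|\to0$ in probability for each bounded $Z$. In view of (10), (11) and Lemma 1, it remains to prove that, for $0<\varepsilon\le1$,

$$\lim_{N\to\infty}\limsup_{n\to\infty}P\Big\{\sup_{h\in\mathcal H_n}R_n(Z^{(N)},h)>6\varepsilon\Big\}=0.\tag{16}$$

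In case (a) the moment condition allows us to use Lemma 5 with $\tau_j=j^{-2}$. Since $\sum\tau_j<\infty$, it follows that $\sum_jf_j^*(x)<\infty$ almost everywhere. At such a regular point, (12) with $J=\{N+1,N+2,\dots\}$ gives (16). The points excluded so far do not depend on the bandwidths.

In case (b) choose $\kappa>0$ such that $|\mathcal H_n|\le\exp(\kappa L(k_n))$ for large $n$. For $\eta\in\{1,1/2,1/3,\dots\}$ let

$$\tau_j=\eta\exp(-\kappa L(4^j)).$$

By (5), $L(4^j)=O(L(2^{j-1}))$, so Lemma 5 applies. Fix a regular $x$ at which its conclusion holds for all these $\eta$. Take $N$ with $g_N^*(x)\le\varepsilon$, and let

$$J_1=\{j>N:\ f_j^*(x)>\tau_j\},\qquad J_2=\{j>N:\ f_j^*(x)\le\tau_j\}.$$

These sets depend on $x$ but not on the sample, and $Z^{(N)}=Z^{(J_1)}+Z^{(J_2)}$.

We apply (12) to $J_1$. To $J_2$ we apply (13), one candidate at a time. Let $n$ be large. If $4^j>k_n$, then $\tau_j\le\eta/|\mathcal H_n|$. Therefore, by (15), for each $h\in\mathcal H_n$,

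$$\sum_{j\in J_2}\pi_jf_j^*(x)\le\sum_{4^j\le k_n}\frac{2^j}{c(x)k_n}+\frac{4\eta}{|\mathcal H_n|}\le\frac2{c(x)\sqrt{k_n}}+\frac{4\eta}{|\mathcal H_n|}.$$

Since $|\mathcal H_n|=o(\sqrt{k_n})$, the upper limit over $n$ in (16) is at most

$$3\varepsilon^{-2}\sum_{j>N}f_j^*(x)I\{f_j^*(x)>\tau_j\}+4\eta\varepsilon^{-2}.$$

Letting $N\to\infty$ and then $\eta\to0$, we obtain (16). ∎

For the stronger modes of convergence, our moment condition is governed by the smallest candidate. Complete convergence means that $\sum_nP\{\Delta_n(x)>\varepsilon\}<\infty$ for every $\varepsilon>0$.

**THEOREM 2.** *Let (1)–(4) hold. Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing with $\sup_y\psi(2y)/\psi(y)<\infty$, and let $E|Y|\psi(|Y|)<\infty$.*

(a) *If $\log n=O(\psi(k_n))$, then $\Delta_n(x)\to0$ almost surely for $\mu$-almost every $x$.*

(b) *If $n=O(\psi(k_n))$, then $\Delta_n(x)\to0$ completely for $\mu$-almost every $x$.*

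The conditions are of the type found by Baum and Katz [1] for ordinary sample means. The proof uses the truncation of Fuk and Nagaev [9].

PROOF OF THEOREM 2. Choose an integer $s\ge1$ with $\psi(2y)\le2^s\psi(y)$ for all $y$. Then

$$\psi(ty)\le(2t)^s\psi(y),\qquad t\ge1.\tag{17}$$

In particular, for large $n$, $k_n$ is at least a positive multiple of $(\log n)^{1/s}$ in case (a), and of $n^{1/s}$ in case (b). By (15) and Lemma 2, applied in case (a) to the blocks $[2^i,2^{i+1}]$, $\sup_{\mathcal H_n}|B_n(Z,h)|$ tends to zero in the required sense for bounded $Z$ and regular $x$.

Let $\varepsilon\in\{1,1/2,1/3,\dots\}$ and $\delta=\varepsilon/(s+1)$. For $l\ge0$ and $\Gamma=\Gamma_{2^l/n}(x)$ put

$$U_{n,l}(x)=nP\{|Y|>\delta2^l,\ X\in\Gamma\},\qquad V_{n,l}(x)=nE\{\min(1,4^{-l}Y^2)\,I\{X\in\Gamma\}\}.$$

At a regular $x$ choose $N$ with $g_N^*(x)\le\varepsilon$, and form the events $F_{n,l}$ with $Z=Z^{(N)}$. Bennett's inequality [2, Theorem 2.9] implies that

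$$P\Big\{\sum(\xi_i-E\xi_i)>\varepsilon\Big\}\le\Big(\frac{ev}{\delta\varepsilon}\Big)^{\varepsilon/\delta}$$

for independent $\xi_i\in[0,\delta]$ with $\sum E\xi_i^2\le v$. Apply it to the variables $2^{-l}Z_iI\{X_i\in\Gamma\}$, each replaced by zero when it exceeds $\delta$. Their means add up to at most $\varepsilon$, so

$$P(F_{n,l})\le U_{n,l}(x)+\big(eV_{n,l}(x)/(\delta\varepsilon)\big)^{s+1}.$$

For $t>0$ and $y\ge0$ we have

$$\min(t,y^2/t)\le2y\psi(y)\psi(t)^{-1/s}.$$

This is clear for $y\ge t$. For $y<t$ it follows from (17), which gives $y/t\le2(\psi(y)/\psi(t))^{1/s}$. Hence, by (8),

$$V_{n,l}(x)\le2g^*(x)\psi(2^l)^{-1/s},\qquad\text{where } g(z)=E\{|Y|\psi(|Y|)\mid X=z\}.$$

By (7), $g^*$ is finite almost everywhere. Consequently, for almost every $x$,

$$P(F_{n,l})\le U_{n,l}(x)+C(x,\varepsilon)\,V_{n,l}(x)/\psi(2^l).\tag{18}$$

Fubini's theorem and (9) give bounds which do not depend on $n$:

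$$\int U_{n,l}\,d\mu\le\gamma2^lP\{|Y|>\delta2^l\},\qquad\int V_{n,l}\,d\mu\le\gamma E\min(2^l,2^{-l}Y^2).\tag{19}$$

By (17) and the moment condition, $\sum_l\psi(2^l)2^lP\{|Y|>\delta2^l\}<\infty$. Moreover, $\sum_lE\min(2^l,2^{-l}Y^2)\le4E|Y|$.

In case (a) let $n'$ be the least power of two with $n'\ge n$. In case (b) let $n'=n$. In either case the set $\mathcal N_l=\{n':k_n\le2^l\}$ has $O(\psi(2^l))$ elements. By (19), the function

$$\sum_{l\ge0}\sum_{n\in\mathcal N_l}\big(U_{n,l}+V_{n,l}/\psi(2^l)\big)$$

is integrable. It follows from (18) that, for almost every $x$ and all our $\varepsilon$,

$$\sum_{l\ge0}\sum_{n\in\mathcal N_l}P(F_{n,l})<\infty.$$

If $n$ is large and no $F_{n',l}$ with $2^l\ge k_n$ occurs, then Lemma 3, (15) and $n\le n'<2n$ give

$$\sup_{h\in\mathcal H_n}R_n(Z^{(N)},h)\le4\varepsilon(2+1/c(x)).$$

In case (a) this inequality holds almost surely for all large $n$, by the Borel–Cantelli lemma. In case (b) the probabilities of its failure are summable. As $\varepsilon$ can be arbitrarily small, both assertions follow from (10), (11) and Lemma 1. ∎

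## 4. Sharpness.

We first show that the moment conditions of Theorem 1 cannot be lowered. The choice $L=L_0$ below covers case (a).

**THEOREM 3.** *Let (1) and (2) hold, let $L$ be a gauge, and let $0<\beta<1/d$. Let $\phi:[0,\infty)\to[1,\infty)$ be nondecreasing with $\liminf_{y\to\infty}\phi(y)/L(y)=0$. There exist a pair $(X,Y)$, finite sets $\mathcal H_n$, and bandwidths $\hat h_n\in\mathcal H_n$ depending on the sample but not on $x$, such that:*

(i) *$Y\ge0$, $m$ is constant, and $E\{Y\phi(Y)\mid X\}\le1$;*

(ii) *$a_n=\min\mathcal H_n$ and $b_n=\max\mathcal H_n$ are both $n^{-\beta+o(1)}$, and (6) holds;*

(iii) *for $\mu$-almost every $x$, $m_n(x,\hat h_n)\to\infty$ in probability along a subsequence depending on $x$.*

*If $K$ is integrable, $X$ can be taken uniform on $[0,1]^d$.*

Behind the example is the known failure, for $l_1$-valued functions, of the maximal inequality of Fefferman and Stein [8]. Here the large averages must in addition occur at one common sample size. We arrange this by letting suitably spaced digits of $X$ determine the size of a large response.

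PROOF OF THEOREM 3. *The design.* Let $D=2^d$. Let $\rho=2$ if $K$ is integrable, and $\rho=4$ otherwise. Put $X=\sum_{t\ge1}\omega_t\rho^{-t}$, where the digits $\omega_t$ are independent and uniform on $\{0,1\}^d$. For $\rho=2$, $X$ is uniform on the cube, and we discard the null set of points with more than one expansion.

A *cell of rank $t$* consists of the points with given $\omega_1,\dots,\omega_t$. It has measure $D^{-t}$ and diameter at most $\sqrt d\,\rho^{-t}$. Put $h(t)=\sqrt d\,\rho^{-t}/r$. Then $K_{h(t)}\ge c_1H(r)$ on the cell of rank $t$ containing $x$.

A ball of radius $h(t)$ meets a bounded number of cells of rank $t$. Thus $\mu(S(x,h(t)))\le CD^{-t}$, and this bound is trivial for negative $t$. Splitting $R^d$ into annuli, we find

$$p(h(t))\le c_2CD^{-t}\Big(1+\sum_{i\ge0}H(\rho^i)D^{i+1}\Big)=C_0D^{-t}.\tag{20}$$

The series converges by integrability when $\rho=2$, and by (2) when $\rho=4$.

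*The response.* For an integer $N$ put

$$T=\lfloor\beta N\log D/\log\rho\rfloor\le\beta dN,\qquad M=\lfloor cL(D^{2N})\rfloor.$$

By (5), we can fix $c>0$ so small that, for all large $N$,

$$2^{M+1}\le\sqrt N<T.\tag{21}$$

Condition (5) and monotonicity also give $\liminf_N\phi(D^{2N})/L(D^{2N})=0$. Hence there are $N_1,N_2,\dots$, satisfying (21) and $N_{s+1}>2N_s$, for which the corresponding $M_s$ obey

$$M_s\ge4^s\phi(D^{2N_s}).$$

Within stage $s$ we omit the subscript from $N$, $T$ and $M$.

Let $e_0(z)$ be the first coordinate of the digit $\omega_T$ of $z$. For $1\le i\le M$ let $e_i(z)$ be the first coordinate of $\omega_{T-2^{i-1}}$. Define

$$\sigma(z)=\sum_{i=0}^M2^ie_i(z),\qquad y_s(z)=sD^{N-T+\sigma(z)},\qquad w_s=2^{-s}/\phi(D^{2N}).$$

Since $\sigma+1\le\sqrt N$ and $s\le M\le T$, we have $1\le y_s\le D^{2N}$.

Given $X=z$, select the index $s$ with probability $w_s/y_s(z)$ and set $Y=y_s(z)$. With the remaining probability set $Y=0$. Then $m\equiv\sum w_s$ and $E\{Y\phi(Y)\mid X\}\le\sum2^{-s}=1$, which is (i).

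*The bandwidth.* At stage $s$, number the cells $Q$ of rank $T$ by $j(Q)=1,\dots,D^T$. The function $\sigma$ is constant on each of them. Assign to $Q$ the sample size

$$n(Q)=D^{N+\sigma(Q)}+j(Q)\in\big(D^{N+\sigma(Q)},\,2D^{N+\sigma(Q)}\big].$$

These integers are distinct for distinct cells of one stage. They lie in $(D^N,D^{2N}]$, so they also differ between stages.

For $1\le v\le2^M$ let $Q_v$ be the cell of rank $T-v$ containing $Q$, and let

$$G_v=\{(z,y):\ z\in Q_v,\ \sigma(z)=\sigma(Q)+v,\ y=y_s(z)\}.$$

The sets $G_v$ are disjoint. For $n=n(Q)$ take $\mathcal H_n=\{h(T-v):1\le v\le2^M\}$. Put $\hat h_n=h(T-v)$, where $v$ is the least index for which $G_v$ contains one of the $n$ observations, and $v=1$ if there is none. For all other $n$ let $\mathcal H_n=\{n^{-\beta}\}$.

For $n=n(Q)$ and $h\in\mathcal H_n$, (21) gives

$$\log n=N\log D+O(\sqrt N),\qquad\log h=-\beta N\log D+O(\sqrt N).$$

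So all candidates are $n^{-\beta+o(1)}$, and $k_n=n^{1-\beta d+o(1)}$. By (5), $\log|\mathcal H_n|\le M\le cL(n^2)=O(L(k_n))$. This proves (ii).

*Divergence.* Let $Q$ be the cell of stage $s$ containing $x$, and let $n=n(Q)$. Suppose that $1\le i\le M$, $e_i(x)=0$ and $2^{i-1}<v\le2^i$. Given $X\in Q_v$, the bits $e_0(X),\dots,e_i(X)$ are independent and fair, while the higher bits agree with those of $x$. Thus $\sigma(X)$ is uniform on a block of $2^{i+1}$ consecutive integers. The lower half of this block contains $\sigma(Q)$, so the block contains $\sigma(Q)+v$. Therefore

$$nP\{(X,Y)\in G_v\}\ge n\,D^{v-T}\,2^{-i-1}\,\frac{w_s}{sD^{N-T+\sigma(Q)+v}}\ge\frac{2^{-i-1}w_s}{s}.$$

There are $2^{i-1}$ such $v$. So every zero among $e_1(x),\dots,e_M(x)$ contributes at least $w_s/(4s)$ to $nP\{(X,Y)\in\bigcup G_v\}$.

By Chebyshev's inequality, the points with fewer than $M/4$ zeros have measure at most $4/M\le4^{1-s}$. Hence, for almost every $x$ and all large $s$,

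$$nP\Big\{(X,Y)\in\bigcup_vG_v\Big\}\ge\frac{Mw_s}{16s}\ge\frac{2^s}{16s}.$$

With probability tending to one, some $G_v$ then contains an observation. For the selected $v$, that observation alone contributes at least

$$c_1H(r)\,sD^{N-T+\sigma(Q)+v}\ge\tfrac12c_1H(r)\,s\,nD^{v-T}$$

to the numerator of $m_n(x,\hat h_n)$. All other terms are nonnegative.

As for the denominator, (20) and Chebyshev's inequality give

$$P\Big\{\sum_{i=1}^nK_{h(T-v)}(X_i)>2C_0nD^{v-T}\ \text{ for some } v\Big\}\le\sum_{v\ge1}\frac{c_2}{C_0nD^{v-T}}\le\frac{c_2}{C_0}D^{T-N}\to0.$$

Thus $m_n(x,\hat h_n)\ge c_1H(r)s/(4C_0)$ with probability tending to one as $s\to\infty$. This is (iii). ∎

The factor $\psi$ in Theorem 2 is already needed when $Y$ is independent of $X$.

**THEOREM 4.** *Let $K$ be integrable and satisfy (1), (2) and (4). Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing with $\sup_y\psi(2y)/\psi(y)<\infty$. Suppose that some sequences $a_n\le b_n$ satisfy (3) and the condition in part (a), respectively (b), of Theorem 2. Then such sequences can be chosen so that the following holds for $\mathcal H_n=[a_n,b_n]$.*

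*Let $X$ be uniform on $[0,1]^d$, and let $Y\ge0$ be independent of $X$, with $m\equiv EY<\infty$ and $EY\psi(Y)=\infty$. Then at no $x\in(0,1)^d$ does $\Delta_n(x)$ tend to zero almost surely, respectively completely.*

PROOF. Condition (3) forces $k_n=o(n)$. The supposition therefore implies $\liminf\psi(y)/\log y>0$ in case (a), and $\psi(y)/y\to\infty$ in case (b). In case (a), multiply $\psi$ by a constant so that $\psi(y)\ge4\log_2y$ for large $y$.

Let $\lambda_n=\log_2n$ in case (a), and $\lambda_n=n$ in case (b). Let $\kappa(t)$ be the least positive integer $k$ with $\psi(k)\ge t$. Define $a_n$ and $b_n$ by

$$na_n^d=\kappa(\lambda_n),\qquad nb_n^d=\kappa(3\lambda_n).$$

Then (3) holds and $\psi(k_n)\ge\lambda_n$.

Fix $x\in(0,1)^d$. Here (15) holds and $p(h)\le h^d\int K$. As in the proof of Theorem 2, Lemma 2 shows that

$$\sum_{i=1}^nK_h(X_i)\le2nh^d\int K\qquad\text{for all } h\in\mathcal H_n\tag{22}$$

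almost surely for large $n$ in case (a), and outside events with summable probabilities in case (b).

Choose $t$ with $c_1H(r)t/(2\int K)>EY+1$. Call $(X_i,Y_i)$, $i\le n$, *dominant at time $n$* if $h=(Y_i/(tn))^{1/d}$ lies in $\mathcal H_n$ and $\|X_i-x\|\le rh$. A dominant observation together with (22) implies $\Delta_n(x)>1$. For large $n$, a given observation is dominant with probability $c'u_n/n$, where $c'>0$ is the volume of $S(0,r)$ and

$$u_n=E\big\{(Y/t)\,I\{\kappa(\lambda_n)\le Y/t\le\kappa(3\lambda_n)\}\big\}.$$

If $y=\lfloor Y/t\rfloor\ge1$ and $\psi(y)/2\le\lambda_n\le\psi(y)$, then $\kappa(\lambda_n)\le y$ and $\kappa(3\lambda_n)\ge y+1$, so the indicator equals 1. By (17), for large $Y$ the interval $[\psi(y)/2,\psi(y)]$ contains at least a fixed positive multiple of $\psi(Y)$ integers. Hence $\sum_ju_{2^j}=\infty$ in case (a), and $\sum_nu_n=\infty$ in case (b).

In case (b), a dominant observation exists with probability at least $1-\exp(-c'u_n)$, and these numbers are not summable. In case (a), consider the events that some observation with $2^{j-1}<i\le2^j$ is dominant at time $2^j$. They are independent and, for large $j$, have probabilities at least $1-\exp(-c'u_{2^j}/2)$. So infinitely many of them occur almost surely. Together with (22), this proves both assertions. ∎

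## 5. Conclusion.

Theorem 1 applies to rules whose range is not specified in advance.

**COROLLARY 1.** *Let (1), (2) and (4) hold, and let $E|Y|\log\log(e^e+|Y|)<\infty$. For $\mu$-almost every $x$ the following is true. If $\hat h_n$ are any positive random variables, possibly depending on $x$, with $\hat h_n\to0$ and $n\hat h_n^d\to\infty$ in probability, then $m_n(x,\hat h_n)\to m(x)$ in probability.*

PROOF. There are nonrandom $a_n,b_n$ satisfying (3) with $P\{a_n\le\hat h_n\le b_n\}\to1$. The exceptional set in Theorem 1(a) does not depend on them. ∎

Under $E|Y|<\infty$ alone, Theorem 1(b) permits a bounded number of candidates, and no bound $M_n\to\infty$ on their number would suffice. Indeed, a function which increases by one at each point of a sufficiently sparse sequence is an unbounded gauge with $L(n)=o(\log M_n)$. Theorem 3 then applies with $\phi\equiv1$. At a random point, however, the first moment is enough.

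**COROLLARY 2.** *Let (1)–(4) hold and $E|Y|<\infty$. Then $\int P\{\Delta_n(x)>\varepsilon\}\,\mu(dx)\to0$ for every $\varepsilon>0$.*

PROOF. Let $\Sigma_n=\sum_{2^l\ge k_n}V_{n,l}$. The second bound in (19) needs only $E|Y|<\infty$, and gives $\int\Sigma_n\,d\mu\to0$. Every subsequence thus has a further subsequence along which $\Sigma_n\to0$ almost everywhere. For $Z=Z^{(N)}$ and $g_N^*(x)\le\varepsilon\le1$, (14) gives $P(F_{n,l})\le\varepsilon^{-2}V_{n,l}(x)$. Along the further subsequence, Lemmas 1–3 with (10), (11) and (15) therefore yield $\Delta_n(x)\to0$ in probability for almost every $x$. Dominated convergence gives the assertion. ∎

As an illustration, let $K$ satisfy (1), (2) and (4), and let $\mathcal H_n=[n^{-\beta},b_n]$ with $0<\beta<1/d$ and $n^{-\beta}\le b_n\to0$. For every $\mu$ and almost every $x$, $\Delta_n(x)$ tends to zero

- in probability if $E|Y|\log\log(e^e+|Y|)<\infty$;
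- almost surely if $E|Y|\log(e+|Y|)<\infty$;
- completely if $E|Y|^{1+1/(1-\beta d)}<\infty$.

Much smaller bandwidths are also allowed. For the same kernels, if $E|Y|^p<\infty$ with $p>1$, Theorem 2(a) gives almost sure convergence whenever $b_n\to0$ and $\liminf na_n^d/(\log n)^{1/(p-1)}>0$. The admissible kernels include the window, Epanechnikov and Gaussian kernels, and all the examples listed in [10], among them the nonintegrable one. For nonintegrable kernels we do not claim that Theorem 2 is sharp.
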